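# Sharp degree bounds for contract-based safety verification of linear platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the local problems in contract-based safety verification must grow with the network. We consider a platoon of $N$ identical stable linear vehicles, each minimal, of order at least two and with unit steady-state gain. If each vehicle is certified by one polynomial barrier function with a fixed linear class $\mathcal K$ function, some barrier must have degree $\Omega(\sqrt N)$. This holds even when one interval contract is valid for all $N$. The necessary degree is $\Omega(\log N)$ if the class $\mathcal K$ gain may depend on $N$, and $\Omega(\sqrt{\log N})$ if only invariance is required. The first bound is attained for every vehicle with a positive realization, and all three are attained for an explicit time-headway controller. For an explicit third-order vehicle, no semialgebraic local invariant sets of bounded complexity suffice.

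## I. Introduction

A barrier function proves safety by enclosing the reachable states in an invariant set [2], [3]. Polynomial barriers can be computed by sum-of-squares (SOS) programming, at a cost that grows quickly with the state dimension and the degree. Assume-guarantee contracts [4] address the dimension. Each subsystem is verified under an assumption on its neighbors, and the assumptions are then matched with the guarantees.

Tan, Papachristodoulou and Dimarogonas [1] combine the two ideas. In their scheme every subsystem searches for one polynomial $h$ of bounded degree with $\dot h+ah\ge0$, where the gain $a>0$ is fixed. This is the exponential condition of [5]. On acyclic graphs their negotiation is complete relative to these restrictions, and vehicle platooning is their acyclic example. Other methods for computing compatible contracts appear in [6], [7]. These works do not determine how the local degree must depend on the number of subsystems.

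For a single system, barriers exist under robust safety [8], and more general barrier conditions are studied in [9]. Convergence rates for several SOS hierarchies are derived in [10]. The work closest to ours bounds the peak-to-peak gain of a linear system by invariant ellipsoids [11] or by quartic Lyapunov functions [12], with numerical evidence that the higher degree helps. For switched systems, no uniform bound on the degree of a Lyapunov function exists [13]. We know of no earlier matching degree bounds for contracts.

In this work, we determine the degree needed to verify $N$ identical vehicles with one barrier each. The lower bounds hold for every stable, minimal, single-input single-output linear vehicle of order at least two with unit steady-state gain. They do not depend on the negotiation rule or on the SOS multipliers.

| Local condition | Necessary degree | Attained, up to a constant factor, for |
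|---|---|---|
| $\dot h+ah\ge0$, $a$ fixed | $\Omega(\sqrt N)$ | every vehicle with a positive realization |
| $\dot h+ah\ge0$, $a$ free | $\Omega(\log N)$ | an explicit second-order vehicle |
| $\{h\ge0\}$ invariant | $\Omega(\sqrt{\log N})$ | the same vehicle |

The first two constructions solve the SOS program of [1]. Thus tuning the gain can reduce the degree in that program exponentially, and no class $\mathcal K$ function makes it independent of $N$. For one third-order vehicle we also prove a bound $\Omega(\sqrt{\log N/\log\log N})$ on the total degree of any number of barriers.

The obstruction is that the local invariant set must approximate a corner. That a single polynomial inequality describes a corner poorly goes back to Minsky and Papert [14]; see [15], [16] for intersections of halfspaces. Our third construction uses geometrically spaced scales, in the spirit of Newman's approximation of $|x|$ [17].

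## II. Notation and Preliminaries

*Notation:* The letters $K$ and $c$ denote positive constants that depend only on the vehicle and may change between occurrences. Norms are Euclidean, balls are closed with positive radius, and $D\ge1$ is an integer. The set of SOS polynomials is $\Sigma$. We write $f\preceq f'$ if $f'-f\in\Sigma+(1-w^2)\Sigma$.

### A. Systems and interconnections

The platoon consists of a leader, whose speed deviation satisfies $|y_0(t)|\le1$, and followers
$$\dot x_i=Ax_i+Bw_i,\qquad y_i=Cx_i,\qquad w_i=y_{i-1},\qquad x_i(0)=0,$$
for $i=1,\dots,N$. Here $x_i\in\mathbb R^n$, and $w_i,y_i$ are scalars. The safe region of vehicle $i$ is $|y_i|\le2$.

**Assumption 1.** $A$ is Hurwitz, $(A,B,C)$ is controllable and observable, $n\ge2$, and $\bar x=-A^{-1}B$ satisfies $C\bar x=1$.

This assumption holds throughout. Its last part says that a follower eventually matches a constant speed, so the impulse response $g(t)=Ce^{At}B$ has integral one. If $g\ge0$, every follower satisfies the contract "$|w|\le1$ implies $|y|\le1$". The platoon is then safe for every $N$, with a margin independent of $N$.

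### B. Contracts and barrier functions

**Definition 1.** A *certificate of length $N$* consists of closed intervals $J_0=[-1,1]$ and $J_1,\dots,J_N\subseteq[-2,2]$, and closed sets $S_1,\dots,S_N\subseteq\mathbb R^n$, such that:

1. $0\in S_i$ and $CS_i\subseteq J_i$;
2. $S_i$ is forward invariant under all piecewise continuous inputs with values in $J_{i-1}$.

It has *degree $D$* if $S_i=\{h_i\ge0\}$ for polynomials $h_i$ of degree at most $D$. It is *exponential*, with gains $a_i>0$, if in addition
$$\nabla h_i(x)(Ax+Bw)+a_ih_i(x)\ge0\qquad(x\in\mathbb R^n,\ w\in J_{i-1}).$$

Intervals lose no generality. By fast switching, a closed set that is invariant under two constant inputs is invariant under all inputs between them. In particular, compatible solutions of the program in [1, Proposition 2] give an exponential certificate.

### C. Sum-of-squares programs

Put $V=-h$ and $\dot V=\nabla V(Ax+Bw)$. Take the assumption $|w|\le1$ and the guarantee $|y|\le1+\varepsilon$, with the latter written as two inequalities. The program of [1] then asks for SOS multipliers $\sigma_0,\sigma_\pm$ and a constant $\epsilon_0>0$ such that
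$$-V+\sigma_0|x|^2\in\Sigma,\tag{1a}$$
$$V-\sigma_\pm\,(\pm y-1-\varepsilon)\in\Sigma,\tag{1b}$$
$$\dot V+aV\preceq-\epsilon_0.\tag{1c}$$

Condition (1a) holds whenever $V(0)<0$. Indeed, if $\deg V\le2j$, take $\sigma_0=M(1+|x|^2)^{j-1}$. This adds a large positive diagonal to the Gram matrix of $-V$ on all nonconstant monomials, and a Schur complement shows that the result is positive definite for large $M$.

We use three classical facts.

- Nonnegative univariate polynomials and binary forms are SOS. One such form is $(u^\ell-v^\ell)/(u-v)$ for odd $\ell$.
- A polynomial in $y$ that is nonnegative on $[r,\infty)$ lies in $\Sigma+(y-r)\Sigma$.
- A polynomial in $w$ that is nonnegative on $[-1,1]$ lies in $\Sigma+(1-w^2)\Sigma$.

These representations raise the degree by at most one. All multipliers constructed below therefore have degree $O(\deg V)$.

### D. Problem formulation

Let $N_{\rm inv}(D)$ be the supremum of the lengths of certificates of degree $D$. Define $N_{\exp}(D)$ in the same way for exponential certificates, and $N_a(D)$ for exponential certificates whose gains are all at most $a$. We consider two problems.

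- (P1) Bound $N_a(D)\le N_{\exp}(D)\le N_{\rm inv}(D)$ from above for every vehicle.
- (P2) Construct certificates that attain these bounds.

## III. Degree lower bounds

We solve (P1) by selecting a vehicle whose contract is almost tight. We then compare the homogeneous parts of its barrier at different distances from an equilibrium.

### A. Reduction to one local contract

Consider a certificate of length $N$. Under a constant input $r\in J_{i-1}$ the state converges to $r\bar x$. Hence $r\bar x\in S_i$ and $J_{i-1}\subseteq J_i$. It follows that some $i$ has $\max J_i-\max J_{i-1}\le1/N$.

Fix this $i$, and put $r=\max J_{i-1}$, $s=x-r\bar x$, $u=r-w$ and $\varepsilon=1/N$. The set $S=S_i-r\bar x$ is invariant for
$$\dot s=As-Bu,\qquad 0\le u\le2.\tag{2}$$
Taking $u=0$, we obtain
$$0\in S,\qquad Ce^{A\tau}s\le\varepsilon\quad(s\in S,\ \tau\ge0).\tag{3}$$
Only (2), (3) and the form of $S$ are used from now on.

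**Lemma 1.** There are balls $\mathbb B_1,\mathbb B_2$ inside the unit ball and constants $K_0\ge1$, $\delta\in(0,\frac12]$, depending only on the vehicle, with the following properties.

1. For $0\le\rho\le1$, every point of $\rho\mathbb B_1$ is reachable from $0$ in time one under (2). In particular $\rho\mathbb B_1\subseteq S$.
2. For $\rho\ge K_0\varepsilon$, the sets $-\rho\mathbb B_1$ and $\pm\rho\mathbb B_2$ miss $S$.
3. For $\rho\ge K_0\varepsilon$ and $|v|=\frac12$, one of the two sets $\rho(\pm v+\delta\mathbb B_1)$ misses $S$.

*Proof.* The set $R$ reachable in time one is convex and contains $0$. It has interior points by controllability. Choose $\tau\ge0$ with $\int_\tau^{\tau+1}g>0$. The input $u\equiv1$ reaches a point with $Ce^{A\tau}s<0$. Thus $R\cap\{|s|\le1,\ Ce^{A\tau}s<0\}$ contains a ball $\mathbb B_1$.

By observability and $n\ge2$, the rows $C$ and $Ce^{A\tau'}$ are independent for some $\tau'>0$. Choose $\mathbb B_2\subseteq\{Cs>0>Ce^{A\tau'}s\}$. Claim 1 holds, and Claim 2 follows from (3).

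Observability and compactness also give $\gamma>0$ such that $\max_{\tau\in[0,1]}|Ce^{A\tau}v|\ge2\gamma$ whenever $|v|=\frac12$. Choose $\delta$ with $\delta|Ce^{A\tau}|\le\gamma$ on $[0,1]$. Claim 3 follows from (3) once $K_0>1/\gamma$. ∎

Let $r_0$ be the smaller of the radii of $\delta\mathbb B_1$ and $\mathbb B_2$, and put $\Gamma=10/r_0$. Let $P$ have degree at most $k$, and let $\mathbb B$ be a ball of radius at least $r_0$ inside the unit ball. Every homogeneous part $P_j$ of $P$ satisfies
$$\max_{|s|\le1}|P_j|\le\Gamma^k\max_{\mathbb B}|P|.\tag{4}$$
To see this, apply Chebyshev's growth inequality on lines through the center of $\mathbb B$, which costs a factor $(4/r_0)^k$. Then use that a univariate polynomial of degree at most $k$ bounded by one on $[-1,1]$ has coefficients of modulus at most $(1+\sqrt2)^k$.

### B. Arbitrary polynomial barriers

Suppose that $S=\{h\ge0\}$ with $\deg h\le D$. By (3), $h\ne0$. Write $h=\sum_kH_k$ with $H_k$ homogeneous of degree $k$ in $s$, and set
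$$m_k=\max_{|s|\le1}|H_k|,\qquad \mu(\rho)=\max_km_k\rho^k,\qquad \Phi(t)=\log\mu(e^t).$$
The function $\Phi$ is convex and piecewise affine, with slopes in $\{0,\dots,D\}$. A parity argument shows that no homogeneous part can dominate over a long range of scales.

**Lemma 2.** If $\Phi$ has constant slope $k$ on a subinterval of $[\log(K_0\varepsilon),0]$, that subinterval has length at most $K(k+1)$.

*Proof.* Let the subinterval have midpoint $\log\rho$ and length $2\Lambda>0$. Comparing terms at its endpoints gives $m_j\rho^j\le e^{-\Lambda|j-k|}m_k\rho^k$. If $e^\Lambda>1+2\Gamma^k$, then
$$\sum_{j\ne k}m_j\rho^j<\Gamma^{-k}m_k\rho^k.$$
Use (4) to choose $b$ with $|H_k(b)|\ge\Gamma^{-k}m_k$, taking $b\in\mathbb B_1$ for even $k$ and $b\in\mathbb B_2$ for odd $k$. Then $h(\pm\rho b)$ is nonzero and has the sign of $H_k(\pm b)$.

For even $k$ the two signs agree, whereas Lemma 1 gives $h(\rho b)\ge0>h(-\rho b)$. For odd $k$ they differ, whereas Lemma 1 makes both negative. Hence $e^\Lambda\le1+2\Gamma^k$. ∎

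**Proposition 1.** Under Assumption 1, $N_{\rm inv}(D)\le e^{KD^2}$.

*Proof.* The function $\Phi$ has at most $D+1$ affine pieces. By Lemma 2, $\log(1/(K_0\varepsilon))\le K(D+1)^2$. ∎

### C. Linear class $\mathcal K$ functions

Suppose now that $h$ satisfies the exponential condition with gain $a$. Every trajectory of (2), inside or outside $S$, then obeys
$$h(s(t))\ge e^{-at}h(s(0)).\tag{5}$$
We first show that below the scale $D^{-2}$, the barrier behaves like a polynomial of degree $O(1+a)$.

**Lemma 3.** Let $\rho_0=1/(10\Gamma D^2)$. There is an integer $q$ with $1\le q\le\min\{D,K(1+a)\}$ that bounds the slopes of $\Phi$ on $(-\infty,\log\rho_0)$.

*Proof.* Let $\nu(\rho)=\max_{|s|\le\rho}h(s)$. It is positive for $\rho>0$, by Lemma 1 and $h\ne0$. Choose $M\ge1$ and $\lambda>0$ with $\|e^{At}\|\le Me^{-\lambda t}$, and put $\kappa=a/\lambda$. Applying (5) with $u=0$ and $Me^{-\lambda t}=\rho/\rho'$ gives
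$$\nu(\rho')\le(M\rho'/\rho)^\kappa\,\nu(\rho)\qquad(0<\rho\le\rho').\tag{6}$$
Fix $b\in\mathbb B_1$, and let $p(z)=h(zb)$ and $P=M^\kappa\nu(D^{-2})$. By Lemma 1 and (6),
$$0\le p(z)\le P(1+D^2z)^\kappa\qquad(0\le z\le1).$$

The function
$$F(\omega)=p\Big(\frac{\omega^2}{\omega^2-1}\Big)\Big(\frac{1-\omega}{1+\omega}\Big)^D(1+D\omega)^{-2\kappa}$$
is bounded and analytic on $\operatorname{Re}\omega\ge0$, since its singularity at $1$ is removable. At $\omega=\mathrm i\theta$ the argument of $p$ is $\theta^2/(1+\theta^2)$, so $|F|\le P$ there. By the maximum principle, $|F|\le P$ on the half-plane.

Every complex $z$ with $|z|\le1/(5D^2)$ equals $\omega^2/(\omega^2-1)$ for some $\omega$ with $\operatorname{Re}\omega\ge0$ and $|\omega|\le1/(2D)$. Hence $|p(z)|\le3(9/4)^\kappa P$ on that disc. Cauchy's estimate gives $|H_k(b)|\le3(9/4)^\kappa P(5D^2)^k$. Using (4), and then (6) between $\rho_0$ and $D^{-2}$, we obtain
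$$m_k\rho_0^k\le E\,2^{-k}\nu(\rho_0),\qquad E=3(23\Gamma M^2)^\kappa.$$

Put $\sigma=\sum_km_k\rho_0^k\ge\nu(\rho_0)$ and $j=\lceil\log_2E\rceil+1$. The terms with $k>j$ contribute at most $\sigma/2$, so $\sigma\le2(j+1)\mu(\rho_0)$. An index $k$ attaining $\mu(\rho_0)$ therefore satisfies $2^k\le2E(j+1)\le4^j$. Take $q=\min\{D,2j\}$. ∎

Next we apply (5) once inside $S$ and once outside it, over the same length of time. The gain cancels between the two estimates.

**Lemma 4.** Let $\rho_1=\rho_0/(4\Gamma^2)$ and $\theta_0=\min\{1,2\|e^A\|\}$. If $0<\theta\le\theta_0$ and $\theta^2\rho_1\ge K_0\varepsilon$, then
$$\mu(\rho_1)\,\mu(\theta^2\rho_1)\le K^q\mu(\theta\rho_1)^2.$$

*Proof.* Let $\rho\le\rho_1$. Lemma 3 gives
$$m_k\rho^k\le(\rho/\rho_0)^k\mu(\rho_0)\le(\rho/\rho_0)^{k-q}\mu(\rho).$$
Thus the terms with $k>2q$ sum to at most $\frac12\Gamma^{-2q}\mu(\rho)$. Apply (4) to the sum of the other homogeneous parts, one of which attains $\mu(\rho)$. For every ball $\mathbb B$ allowed in (4),
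$$\tfrac12\Gamma^{-2q}\mu(\rho)\le\max_{\rho\mathbb B}|h|\le\max_{|s|\le\rho}|h|\le(2q+2)\mu(\rho).\tag{7}$$

Choose $t\ge1$ with $\|e^{At}\|=\theta/2$. We have $h\ge0$ on $\rho_1\mathbb B_1$, and $e^{At}$ maps this ball into $\{|s|\le\theta\rho_1\}$. By (5) and (7),
$$\mu(\rho_1)\le K^qe^{at}\mu(\theta\rho_1).\tag{8}$$

Put $\rho'=\theta^2\rho_1$. Choose $s_0$ with $|s_0|=\theta\rho_1$ and $e^{At}s_0=\rho'v$, where $|v|=\frac12$. After changing the sign of $s_0$ if necessary, Lemma 1 gives $h<0$ on $\rho'(v+\delta\mathbb B_1)$.

Every point $s$ of this ball is reachable from $s_0$ in time $t$. One uses $u=0$ until time $t-1$, and then the input from Claim 1 of Lemma 1. By (5), $|h(s)|\le e^{-at}|h(s_0)|$, so (7) gives
$$\mu(\theta^2\rho_1)\le K^qe^{-at}\mu(\theta\rho_1).\tag{9}$$
Multiplying (8) and (9) proves the claim. ∎

**Proposition 2.** Under Assumption 1, for all $a>0$ and $D\ge1$,
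$$N_a(D)\le D^2e^{K\min\{1+a,\,D\}},\qquad N_{\exp}(D)\le e^{KD}.$$

*Proof.* Put $2\Lambda=\log(\rho_1/(K_0\varepsilon))$. We claim that $\Lambda\le Kq$. This is clear if $\Lambda\le\log(1/\theta_0)$. Otherwise apply Lemma 4 with $\theta=e^{-\Lambda}$. With $t_0=\log\rho_1-\Lambda$, it reads
$$\Phi(t_0+\Lambda)+\Phi(t_0-\Lambda)-2\Phi(t_0)\le K_1q$$
for a constant $K_1$ depending only on the vehicle.

The slopes of $\Phi$ are increasing integers. A breakpoint at $t_0+\tau$, with $|\tau|<\Lambda$, therefore contributes at least $\Lambda-|\tau|$ to the left side. Hence $\Phi$ is affine on $|t-t_0|<\Lambda-K_1q$, with slope at most $q$. Lemma 2 proves the claim.

It follows that $N=K_0e^{2\Lambda}/\rho_1\le D^2e^{Kq}$. Both bounds now follow from Lemma 3. ∎

**Remark 1 (Grouping).** When verification fails, [1, Remark 1] suggests merging subsystems. A cascade of a fixed number of identical vehicles again satisfies Assumption 1, so groups of fixed size change only the constants above. Grouping can even raise the degree. First-order vehicles $\dot x=w-x$, $y=x$, have quadratic certificates of every length with $a=1$. Merged in pairs, they need degree $\Omega(\sqrt N)$ for every fixed gain.

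## IV. Examples

We now solve (P2). Suppose that $h$ certifies the local contract "$|w|\le1$ implies $|y|\le1+\varepsilon$". Put $r_i=(1+\varepsilon)^i$, $J_i=[-r_i,r_i]$ and $h_i(x)=h(x/r_{i-1})$. By linearity this is a certificate of length
$$N=\lfloor(\log2)/\varepsilon\rfloor.\tag{10}$$
Scaling preserves the SOS conditions, so one local barrier suffices in each case.

### A. Positive realizations: a fixed-gain example

A *positive realization* of $g$ is a representation $g(t)=d_0^\top e^{T_0t}b_0$ of any finite order, where $d_0,b_0\ge0$ and $T_0$ is Metzler (nonnegative off the diagonal). By O'Cinneide's theorem [18], one exists if $g>0$ on $(0,\infty)$ and the transfer function has a unique pole of maximal real part.

**Proposition 3.** Suppose that $g$ has a positive realization, and fix $a>0$. For all sufficiently large $D$, program (1) has a solution of degree at most $D$ with $\varepsilon=O(D^{-2})$. Consequently $N_a(D)=\Theta(D^2)$. The constants depend on the vehicle and on $a$.

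*Proof.* We first use the invariant cone of Ohta, Maeda and Kodama [19]. The reachable subspace of $(T_0,b_0)$ maps onto the minimal state space. The image of its nonnegative part is a polyhedral cone $\{x:Lx\ge0\}$, where $L$ has nonzero rows. This cone contains $B$, is invariant under $A+\lambda I$ for large $\lambda$, and satisfies $Cx\ge0$.

Farkas' lemma gives $LA=TL$ with $T$ Metzler, and $C=d^\top L$ with $d\ge0$. Also $b=LB\ge0$. By controllability, $L\bar x=\int_0^\infty Le^{At}B\,dt>0$, so we may scale the rows to obtain $L\bar x=\mathbf 1$. Then $z=Lx$ satisfies
$$\dot z=Tz+bw,\qquad y=d^\top z,\qquad T\mathbf 1=-b,\qquad d^\top\mathbf 1=1.$$
The matrix $T$ is Hurwitz, because $e^{Tt}\ge0$ and $e^{Tt}\mathbf 1=Le^{At}\bar x\to0$.

Next we use a Jackson-type kernel. Let $U(\cos\theta)=\sin k\theta/\sin\theta$. Let $p(z)$ be the multiple of $\int_0^z(z-u)U(u)^6du$ with $p(1)=1$. It is even, convex and nonnegative, and has degree less than $6k$. We have $|U(\cos\theta)|\ge2k/\pi$ on $[0,1/k]$ and $|U(\cos\theta)|\le\min\{k,\pi/(2\theta)\}$ on $[0,\pi/2]$. Therefore
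$$p'(1)=\frac{\int_0^1U^6\,du}{\int_0^1(1-u)U^6\,du}\ge\frac{ck^4}{Kk^2}\ge ck^2.$$
Since $p''$ is a square, Taylor's formula with integral remainder gives
$$p(v)-p(u)-p'(u)(v-u)\in\Sigma.\tag{11}$$
Write $\dot z_j=\sum_{l\ne j}T_{jl}(z_l-z_j)+b_j(w-z_j)$. Then (11) and $p(w)\preceq1$ yield
$$\tfrac{d}{dt}p(z_j)\preceq\sum_lT_{jl}\,p(z_l)+b_j.$$

Choose a positive multiple $\zeta$ of $-(T^\top)^{-1}\mathbf 1$ with $\zeta\ge d$. Choose an odd $\ell$ so large that $a_0=a/\ell$ satisfies $\zeta^\top T\le-a_0\zeta^\top$. Set
$$M=\zeta^\top b/a_0,\qquad V_0=\sum_j\zeta_j\,p(z_j)-M,\qquad V=V_0^\ell-1.$$
Then $\dot V_0\preceq-a_0V_0$, so $\dot V+aV\preceq-a$. Also $V(0)<0$. This proves (1a) and (1c).

Sum (11) with $u=y$, $v=z_j$ and weights $d_j$. This shows that $V_0-(p(y)-M)\in\Sigma$. Hence $V-f(y)\in\Sigma$ for $f=(p-M)^\ell-1$. By convexity, $f(y)\ge0$ when $|y|\ge1+\varepsilon$, where $\varepsilon=M/p'(1)=O(k^{-2})$. This proves (1b).

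Since $\deg V\le6k\ell$, the last claim follows from (10) and Proposition 2. ∎

### B. Time-headway control: a tuned-gain example

Let $e$ be the deviation of the gap to the preceding vehicle, and consider
$$\dot e=w-y,\qquad \dot y=3\big(e-\tfrac56y\big)+\tfrac32(w-y).\tag{12}$$
The transfer function is $\frac34\big(\frac1{s+1}+\frac1{s+3}\big)$. In suitable coordinates,
$$\dot\xi_1=w-\xi_1,\qquad\dot\xi_2=3(w-\xi_2),\qquad y=(3\xi_1+\xi_2)/4,$$
so Assumption 1 and Proposition 3 apply. Define
$$\psi=\xi_1^2-1,\qquad\chi=\psi+\frac{\psi^2}{24}=\psi\,\frac{23+\xi_1^2}{24},\qquad v=\frac{\xi_2-\xi_1^3}{2}.$$
Direct calculation gives
$$\dot\chi=-\chi-\frac{\psi^2}{24}-\frac{11+\xi_1^2}{12}\big((\xi_1-w)^2+1-w^2\big),\qquad\dot v=-3v-\tfrac32w\psi,\tag{13}$$
$$3\chi+2v=4(y-1)+\tfrac18(\xi_1-1)^2(\xi_1-3)^2.\tag{14}$$

**Proposition 4.** For vehicle (12) and every even $k\ge4$, program (1) has a solution of degree at most $4k$ with $a=k-1$ and $\varepsilon=18(2/3)^k$. Consequently $N_{\exp}(D)=e^{\Theta(D)}$.

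*Proof.* Put $Z=(4\varepsilon-2v)/3$ and $f(v)=Z^{k-1}+v^k/24$. If $v<2\varepsilon$, then $Z>0$. If $v\ge2\varepsilon$, then $|Z|<2v/3$ and $v/24\ge(2/3)^{k-1}$. Thus $f$ is positive everywhere, and $\eta=\min f>0$. Take
$$V=\chi^{k-1}+v^k/24-\eta.$$
Then $V(0)<0$, which gives (1a).

By (14), $\chi-Z$ equals $\frac43(y-1-\varepsilon)$ plus a square. Hence
$$V=(\chi-Z)\,\frac{\chi^{k-1}-Z^{k-1}}{\chi-Z}+(f(v)-\eta)$$
gives (1b) with the plus sign. The other sign follows from $V(-\xi)=V(\xi)$.

Put $\varphi=23\psi/24$. The polynomial $(k-1)\chi^{k-2}\psi^2-\varphi^k$ is SOS, so (13) gives
$$24(\dot V+aV+a\eta)\preceq-\Big(\varphi^k+(2k+1)v^k+\tfrac{36}{23}\,k\,w\,\varphi v^{k-1}\Big).$$
Since $(36/23)^{k/(k-1)}<2$, Young's inequality gives
$$\tfrac{36}{23}\,k\,|\varphi v^{k-1}|\le\varphi^k+2(k-1)v^k.$$
At $w=\pm1$ the bracket is therefore a nonnegative binary form in $(\varphi,v)$. For general $w$ it is the combination of these two forms with weights $(1\pm w)/2\succeq0$. This proves (1c). The last claim follows from (10) and Proposition 2. ∎

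### C. Time-headway control: a nonlinear class $\mathcal K$ example

One change of slope in the class $\mathcal K$ function is enough to attain Proposition 1. In this subsection the inequalities are proved pointwise, and no SOS representation is claimed.

**Proposition 5.** For vehicle (12) and every integer $m\ge1$, there is a polynomial $h$ of degree at most $36m$ such that:

1. $h(0)>0$, and $|y|\le1+\varepsilon$ on $\{h\ge0\}$, where $\varepsilon=(2/3)^{12m^2}$;
2. $\dot h+\alpha(h)\ge0$ for all states and all $|w|\le1$. Here $\alpha(t)=t$ for $t\le0$, and $\alpha(t)=a't$ for $t\ge0$, for some $a'>0$ depending on $m$.

Consequently $N_{\rm inv}(D)=e^{\Theta(D^2)}$.

*Proof.* Put $\beta=(2/3)^{3m}$, so that $\varepsilon=\beta^{4m}$. For $0\le j\le2m$ let $t_j(z)=\beta^{j^2}z^{8m+1-j}$, and define
$$P=\sum_{j\text{ even}}t_j,\qquad Q=\beta\sum_{j\text{ odd}}t_j.$$
The polynomial $P$ is odd, with exponents in $[6m+1,8m+1]$. The polynomial $Q$ is even, with exponents in $[6m+2,8m]$.

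For $z\ge0$ and $0<j<2m$, we have $\beta t_j=\sqrt{t_{j-1}t_{j+1}}\le(t_{j-1}+t_{j+1})/2$. On $[\varepsilon,1]$ we also have $\beta t_0\le t_1$ and $\beta t_{2m}\le t_{2m-1}$. Summing gives
$$Q\le P\ \text{ on }[0,\infty),\qquad \beta^2P\le2Q\ \text{ on }[\varepsilon,1].$$
In particular,
$$Q(\tfrac32z)\ge(\tfrac32)^{6m+2}Q(z)\ge\tfrac98P(z)\qquad(\varepsilon\le z\le1).\tag{15}$$

Let $V_0=P(\chi)+Q(v)$. It is even in $\xi$, negative at the origin, and coercive. Suppose that $y\ge1+\varepsilon$. If $\chi>0$, then $V_0>0$. Otherwise $|\chi|<1$, and (14) gives $v\ge\frac32\max\{|\chi|,\varepsilon\}$, so $V_0>0$ by (15). We may therefore choose
$$0<\eta<\min_{|y|\ge1+\varepsilon}V_0.$$
Then $h=\eta-V_0$ satisfies Claim 1.

We show next that $\dot V_0\le-V_0$ wherever $V_0>0$. By (13) and $|\psi|\le\frac{24}{23}|\chi|$,
$$\dot V_0\le-\chi P'(\chi)+R,\qquad R=-3Q'(|v|)\big(|v|-\tfrac{12}{23}|\chi|\big).$$
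When $|v|\ge|\chi|$, we have $R\le-\frac{33}{23}(6m+2)Q(v)\le-(8m+2)Q(v)$. There are three cases.

- If $\chi\le0$, then $Q(v)>P(|\chi|)\ge Q(\chi)$, so $|v|>|\chi|$. Also $-\chi P'(\chi)\le(8m+1)Q(v)$. Hence $\dot V_0\le-Q(v)\le-V_0$.
- If $0<\chi\le|v|$, then $\dot V_0\le-P(\chi)-Q(v)=-V_0$.
- If $|v|<\chi$, put $z=12\chi/23$. Then $R\le3zQ'(z)\le24m(12/23)^8P(\chi)\le mP(\chi)$. Hence $\dot V_0\le-(5m+1)P(\chi)\le-V_0$, because $Q(v)\le P(\chi)$.

Thus $\dot h\ge\eta-h$ on $\{h<\eta\}$. On the compact set $\{h\ge\eta\}$, we have $\dot h+a'h\ge0$ for large $a'$. This proves Claim 2, and hence invariance of $\{h\ge0\}$. The last claim follows from (10) and Proposition 1. ∎

### D. Several barriers: a third-order example

Propositions 1 and 2 concern one barrier per vehicle, as in [1]. Some restriction of this kind is necessary: under the hypothesis of Proposition 3, the polytope $\|Lx\|_\infty\le1$ certifies every length. For other vehicles, additional inequalities do not give certificates of bounded size.

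Take a minimal realization of the impulse response
$$g(t)=g_0\,e^{-t}f(t-1),\qquad f(u)=1-e^{-u}(\cos u+\sin u),\tag{16}$$
where $g_0>0$ normalizes the integral to one. We have $f'(u)=2e^{-u}\sin u$ and $f(2\pi j)=1-e^{-2\pi j}$, so $g\ge0$ and $g(1)=0$. The poles are $-1$ and $-2\pm\mathrm i$. Assumption 1 holds, and one interval contract is valid for every $N$.

**Proposition 6.** Consider a certificate of length $N$ for vehicle (16). Suppose that each $S_i$ is a Boolean combination of sign conditions on nonzero polynomials whose degrees sum to at most $D$. Then $N\le e^{KD^2\log(2D)}$.

*Proof.* Take $S$ and $\varepsilon=1/N$ from Section III-A, and put $\rho=\sqrt\varepsilon$. The product of the defining polynomials is nonzero, has degree at most $D$, and vanishes on $\partial S$.

Fix $t,\tau\in[0,1]$ and let $s=-\rho\tau e^{At}B$. Apply $u=1$ for time $\rho\tau$, and then $u=0$ for time $t$. This reaches a point of $S$ within $K\rho^2$ of $s$. On the other hand, $Ce^{A(1-t)}s=-\rho\tau g(1)=0$ and $|Ce^{A(1-t)}|\ge c$. By (3), some point outside $S$ also lies within $K\rho^2$ of $s$. Hence so does a point of $\partial S$.

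Use complex eigenvector coordinates in which $B=(1,1,1)$. Substitute $s=-\rho x$ in the product, and normalize its largest coefficient to have modulus one. The resulting polynomial $P$ has a zero within $K\rho$ of $\tau e^{At}B$. Its gradient is bounded by $K^D$ on a fixed ball containing these points, so $|P(\tau e^{At}B)|\le K^D\rho$. Taking coefficients in $\tau$, we find that every homogeneous part satisfies
$$|P_k(e^{At}B)|\le K^D\rho\qquad(0\le t\le1).\tag{17}$$

The monomial with exponents $(k-j-j',j,j')$ contributes $e^{\zeta t}$ to (17), where $\zeta=-k-(j+j')+\mathrm i(j-j')$. For fixed $k$ these are at most $4D^2$ distinct Gaussian integers, each of modulus at most $3D$.

Sample (17) at the first $4D^2$ multiples of $\Delta=1/(12D^2)$, starting at zero. The nodes $e^{\zeta\Delta}$ have modulus at most one and are pairwise at least $\Delta/2$ apart. Lagrange interpolation then bounds every coefficient of $P_k$ by $(4/\Delta)^{4D^2}K^D\rho$. One coefficient of $P$ has modulus one, so
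$$\sqrt N=1/\rho\le(48D^2)^{4D^2}K^D.\qquad∎$$

## V. Conclusions

We have shown that local polynomial barriers must grow with the length of any linear platoon satisfying Assumption 1, although the graph is acyclic and the followers are identical. For the time-headway vehicle (12), the least degree is $\Theta(\sqrt N)$ with a fixed gain, $\Theta(\log N)$ with a tuned gain, and $\Theta(\sqrt{\log N})$ with an arbitrary class $\mathcal K$ function. For vehicle (16), even arbitrary semialgebraic local invariant sets need total degree $\Omega(\sqrt{\log N/\log\log N})$. We have not shown that this last bound is attained, nor determined which other vehicles attain the two logarithmic rates.
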